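\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\displayproblem}[3]
{\begin{trivlist}\item
\begin{list}{}{\setlength{\leftmargin}{5.5em}\setlength{\rightmargin}{1em}\setlength{\labelwidth}{\leftmargin}}
\item[\bf Problem:] {\sc #1}
\item[\bf Instance:] #2
\item[\bf Question:] #3
\end{list}\end{trivlist}}
\begin{document}
\title{On Entropy Minimization over Long Blocks: Hardness and $p$-adic Rate Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kova\v cevi\'c, Stanojevi\'c and \v Senk proved that it is NP-complete to decide whether two rational distributions $P$ and $Q$ have a coupling of entropy $H(P)$, that is, whether $Q$ is the image of $P$ under a deterministic map. We examine how much of this hardness remains for long blocks. Let $R(P,Q)$ be the largest asymptotic ratio $m/n$ for which $Q^m$ is exactly an image of $P^n$. For every fixed $\varepsilon>0$, this rate is shown to be NP-hard to approximate within a factor $2^{L^{1-\varepsilon}}$, where $L$ is the input length. The situation changes if $P$ is regular, meaning that its integer weights have greatest common divisor one even after any one of them is deleted. For regular $P$ and every rational $Q$ we obtain a single-letter formula for the rate, involving R\'enyi entropies and their $p$-adic analogues, and a fully polynomial approximation scheme. The same formula holds for all rational $P$ if $O(\log n)$ fair bits are supplied. An example shows that these few bits can raise the rate by an arbitrarily large factor.
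\end{abstract}

\section{Introduction}
Every coupling of distributions $P$ and $Q$ has entropy at least $H(P)$, with equality when its second coordinate is a function of the first. Kova\v cevi\'c, Stanojevi\'c and \v Senk \cite{kss,kss2} observed that deciding whether equality is possible contains \textsc{Subset sum}. They called this problem \textsc{Entropy minimization}; their \textsc{Optimal channel} problem is the case of uniform $Q$. Both concern a single letter of the source, and combinatorial obstacles of this kind often disappear when many letters are processed together. In this paper we ask how far the hardness extends to the product distributions $P^n$ and $Q^m$.

Much is known once a small error is allowed. The minimum entropy of a coupling can be approximated in polynomial time within one bit \cite{cgv}, and indeed within any fixed additive error \cite{compton,wang}, although this does not decide whether the lower bound is attained. With vanishing error in total variation, $P^n$ can be converted to $Q^m$ at rate $H(P)/H(Q)$ \cite{han}; see \cite{yt1} for the consequences for couplings. The result closest to ours is due to Yu and Tan \cite{yt2}. If every output probability must have vanishing \emph{relative} error, the rate is the smallest ratio of R\'enyi entropies of $P$ and $Q$, negative orders included. Criteria of a similar form govern tensor powers in bin packing \cite{kuperberg}, stochastic domination \cite{an}, and the comparison of experiments \cite{mpst}. Exact simulation of dice by a bounded number of coin tosses was studied in \cite{dice}. We know of no earlier formula for the rate of exact conversion.

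We first show that block coding does not remove the hardness. It is NP-hard to distinguish pairs for which a single letter suffices from pairs whose rate is exponentially small (Theorem \ref{hard}). We then show where this lower bound stops. Besides the bounds of Yu and Tan, each prime imposes its own family of bounds on the rate. For regular sources, and for all rational sources assisted by $O(\log n)$ fair bits, these bounds together are tight (Theorem \ref{main}). The rate of a regular source can therefore be approximated efficiently (Theorem \ref{fptas}).

The new bounds matter even for small alphabets. A die with weights $1,3,8,8,8$ has Shannon entropy about $2.066$ and min-entropy about $1.807$. The number of perfectly fair bits per roll that a fixed-length code can extract from it turns out to be
\begin{equation}\label{die}
\min_{\beta\ge0}\frac{\log_2(2\cdot4^\beta+3\cdot2^{-\beta})}{1+\beta}\approx1.621 .
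\end{equation}

\section{Basic definitions}
Logarithms are to base $2$. The distributions $P$ and $Q$ have finitely many masses, at least two each, all positive and rational. The uniform distribution on $u$ letters is denoted by $U_u$.

\subsection{Exact conversion}
Write $P\to Q$ if the letters of $P$ can be partitioned into sets whose masses are those of $Q$. Equivalently, some coupling of $P$ and $Q$ has entropy $H(P)$. This relation is transitive and is preserved by products. Let $m(n)$ be the largest $m\ge0$ with $P^n\to Q^m$. It is superadditive and at most linear in $n$, so the \emph{rate}
\begin{equation}
R(P,Q)=\lim_{n\to\infty}\frac{m(n)}n=\sup_n\frac{m(n)}n
\end{equation}
exists.

Write $P=(p_1,\ldots,p_k)=(a_1,\ldots,a_k)/d$, with integer \emph{weights} $a_i$ whose greatest common divisor is one. We call $P$ \emph{regular} if for every prime at least two of the weights are not divisible by it. Lemma \ref{regular} will show that these are exactly the sources that can simulate some fair die with a bounded number of letters.

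\subsection{Real and $p$-adic entropies}
The R\'enyi entropy of order $\alpha\ge0$ is $H_\alpha(P)=\frac1{1-\alpha}\log\sum_i p_i^\alpha$, with $H_1=H$. We denote primes by $\ell$. If $\ell$ has exponent $v\in\mathbb Z$ in the factorization of a positive rational $x$, put $|x|_\ell=\ell^{-v}$. Then $|x+y|_\ell\le\max\{|x|_\ell,|y|_\ell\}$. By B\'ezout's identity, a positive rational $t$ is an integer combination of positive rationals $x_1,\ldots,x_j$ if and only if
\begin{equation}\label{bezout}
|t|_\ell\le\max_i|x_i|_\ell\quad\text{for every prime }\ell .
\end{equation}

For a prime $\ell$ and real $s,\beta\ge0$, define
\begin{equation}
F_{\ell,s,\beta}(P)=\log\sum_i p_i^{-s}\,|p_i|_\ell^{\beta}.
\end{equation}
Let $\mathcal F$ consist of all the functionals $H_\alpha$ and $F_{\ell,s,\beta}$. Every $F\in\mathcal F$ is additive over products, is positive, and satisfies
\begin{equation}\label{mono}
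P\to Q\quad\Longrightarrow\quad F(P)\ge F(Q).
\end{equation}
For $H_\alpha$ this is standard. For $F_{\ell,s,\beta}$, suppose that $q$ is a sum of some of the $p_i$. One of the summands has $|p_i|_\ell\ge|q|_\ell$, and it also has $p_i\le q$, so its term alone is at least $q^{-s}|q|_\ell^\beta$. This proves \eqref{mono}, and the case $q=1$ gives positivity. We put
\begin{equation}\label{rho}
\rho(P,Q)=\inf_{F\in\mathcal F}\frac{F(P)}{F(Q)}.
\end{equation}

\subsection{Types}
A \emph{type} is a vector $\tau$ of $k$ nonnegative integers with sum $n$. There are $T\le(n+1)^k$ types. The \emph{class} of $\tau$ consists of the $N_\tau$ words with these letter counts, each of mass $\pi_\tau=\prod_i p_i^{\tau_i}$. We have \cite{cover}
\begin{equation}\label{types}
nH(\tau/n)-O(\log n)\le\log N_\tau\le nH(\tau/n).
\end{equation}
If $\xi$ is a nonnegative real vector with sum $n$, moving it by $O(1)$ changes $nH(\xi/n)$ by $O(\log n)$. Two types are \emph{adjacent} if one arises from the other by changing one letter of a word. We shall also use the variational formula
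\begin{equation}\label{gibbs}
\log\sum_i2^{f_i}=\max_\mu\big\{H(\mu)+\mu\cdot f\big\},
\end{equation}
where $\mu$ ranges over all real probability vectors.

\section{Entropy minimization over long blocks}
\subsection{The computational problems}
There are two natural block versions of \textsc{Entropy minimization}. In both, the masses are given as reduced fractions in binary, and $L$ denotes the input length.
\displayproblem{Exact rate}{Rational distributions $P$ and $Q$.}{What is $R(P,Q)$?}
\displayproblem{Equal blocks}{Rational distributions $P$ and $Q$.}{Is there an $n\ge1$ with $P^n\to Q^n$?}

\subsection{The reductions}
\begin{theorem}\label{hard}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish pairs with $P\to Q$, and hence $R(P,Q)\ge1$, from pairs with $R(P,Q)\le2^{-L^{1-\varepsilon}}$. This holds even if $Q$ has two letters. Moreover, \textsc{Equal blocks} is NP-hard even for regular $P$.
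\end{theorem}
\begin{proof}
We use the standard encoding of the NP-complete problem \textsc{Exact cover by 3-sets} \cite{garey}. Given triples $C_i\subseteq\{0,\ldots,3h-1\}$, let $b=h+1$ and
\[
c_i=b^{3h}+\sum_{j\in C_i}b^j,\qquad c=hb^{3h}+\sum_{j=0}^{3h-1}b^j .
\]
An exact cover gives a subset of the $c_i$ with sum $c$. Conversely, if $\sum_i x_ic_i=c$ with integers $x_i\ge0$, then $\sum_i x_i\le h$. There are thus no carries in base $b$, and $x$ describes an exact cover. We may assume that $D=\sum_i c_i>c$, since otherwise the instance is trivial.

For an integer $E>D$, let $Z=1+ED$ and
\begin{equation}\label{instance}
P=\frac{(1,Ec_1,Ec_2,\ldots)}Z,\qquad Q=\frac{(Z-Ec,\;Ec)}Z .
\end{equation}
If a subset of the $c_i$ sums to $c$, then $P\to Q$. We claim that if $c$ is not a nonnegative integer combination of the $c_i$, then
\begin{equation}\label{small}
R(P,Q)\le D/E .
\end{equation}
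Suppose that $P^n\to Q^m$ with $1\le m\le n$, and measure masses in units of $Z^{-n}$. The source has one word of weight $1$ and, for each $i$, $n$ words of weight $Ec_i$. All its other words have weights divisible by $E^2$. The target has $m$ words of weight
\[
Ec\,(Z-Ec)^{m-1}Z^{n-m}\equiv Ec\pmod{E^2}.
\]
Reduction modulo $E$ shows that none of them receives the word of weight $1$. If one of them receives $x_i$ of the words of weight $Ec_i$, it follows that $\sum_i x_ic_i\equiv c\pmod E$. This sum is not $c$, so it exceeds $E$. Adding over the $m$ words gives $mE\le nD$. In particular $m=n$ is impossible, and hence so is $m>n$. This proves \eqref{small}.

Take $E=2^eD$. Then $L$ is at most $e$ times a polynomial in the size of the original instance. Choosing $e$ to be a large enough polynomial in that size gives $e\ge L^{1-\varepsilon}$, which proves the first assertion.

For the second, give $P$ the weights $(1,1,Ec_1,Ec_2,\ldots)$ and $Q$ the weights $(1,1,Ec,E(D-c))$, with $E=D+1$. Then $P$ is regular, and an exact cover gives $P\to Q$. If $P^n\to Q^n$, the $2^n$ target words of weight $1$ use up all source words of weight $1$. A target word of weight $Ec<E^2$ must then be composed of words of weights $Ec_i$, which yields an exact cover.
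\end{proof}

\section{A formula for the rate}
In this section $P$ and $Q$ are fixed, $\rho=\rho(P,Q)$, and constants may depend on $P$, $Q$ and the number $r$ below.

\begin{theorem}\label{main}
Let $P$ and $Q$ be rational distributions.
\begin{enumerate}
\item[(a)] If $P^n\to Q^m$, then $m\le\rho n$. If $P^n\times U_u\to Q^m$ along a sequence with $\log u=o(n)$, then $m\le\rho n+o(n)$.
\item[(b)] If $0<r\le\rho$ and $r<H(P)/H(Q)$, there is a constant $C$ such that $P^n\times U_u\to Q^{\lfloor rn\rfloor}$ for all large $n$ and all $u\ge n^C$.
\item[(c)] If $P$ is regular, then $R(P,Q)=\rho$. If in addition $\rho<H(P)/H(Q)$, then $m(n)=\rho n-O(\log n)$.
\end{enumerate}
\end{theorem}

Since $\rho\le H(P)/H(Q)$, part (b) covers every positive $r<\rho$. Thus $\rho$ is the rate with $O(\log n)$ additional fair bits, and $o(n)$ bits give no more.

Part (a) follows from \eqref{mono}: for each fixed $F\in\mathcal F$ we have $mF(Q)\le nF(P)+F(U_u)$, where the last term is $O(\log u)$ and is absent if there is no auxiliary source.

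For part (b), put $m=\lfloor rn\rfloor$ and let $n$ be large. Then
\begin{equation}\label{dom}
F(P^n)\ge F(Q^m)\quad\text{for all }F\in\mathcal F .
\end{equation}
A type $\sigma$ of $Q^m$ has a class of $M_\sigma$ words, each of mass $t_\sigma$. We first show that the real conditions in \eqref{dom} give a fractional transportation plan, while the conditions at the primes give each target word enough source words to correct its residues. We then round the plan without changing any marginal.

\subsection{The local conditions}
\begin{lemma}\label{minimax}
Fix $\omega,f'\in\mathbb R^k$. Suppose that $f\in\mathbb R^k$ and $c_0,c_1,c_2\in\mathbb R$ satisfy
\[
n\log\sum_i2^{\omega_i+\theta f_i+\theta'f'_i}\ge c_0+\theta c_1+\theta'c_2
\]
for all $\theta,\theta'\ge0$. Then some type $\tau$ satisfies
\begin{gather*}
\tau\cdot f\ge c_1,\qquad \tau\cdot f'\ge c_2-O(1),\\
\log N_\tau+\tau\cdot\omega\ge c_0-O(\log n).
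\end{gather*}
The constants depend only on $k$, $\omega$ and $f'$.
\end{lemma}
\begin{proof}
The expression
\[
nH(\mu)+n\mu\cdot\omega+\theta(n\mu\cdot f-c_1)+\theta'(n\mu\cdot f'-c_2)
\]
is continuous, concave in $\mu$ on a compact simplex, and affine in $(\theta,\theta')$. By \eqref{gibbs}, its maximum over $\mu$ is always at least $c_0$. By the minimax theorem \cite{sion}, a single $\mu$ makes it at least $c_0$ for all $\theta,\theta'\ge0$. Hence $n\mu\cdot f\ge c_1$, $n\mu\cdot f'\ge c_2$, and $nH(\mu)+n\mu\cdot\omega\ge c_0$. Round all coordinates of $n\mu$ down and add the deficit to a coordinate where $f$ is largest. This moves the vector by $O(1)$ and does not decrease its product with $f$. Now apply \eqref{types}.
\end{proof}

\begin{lemma}\label{local}
There is a number $K\ge1$, with $K=n^{O(1)}$, for which the following hold.
\begin{enumerate}
\item[(i)] For every prime $\ell$ and target type $\sigma$, some source type $\tau$ has $|\pi_\tau|_\ell\ge|t_\sigma|_\ell$, $\pi_\tau\le Kt_\sigma$ and $N_\tau\ge M_\sigma/K$.
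\item[(ii)] Remove at most half of the mass of each source class and each target class, keeping the two totals equal. The remaining masses can be transported from source classes to target classes using only pairs with $\pi_\tau\le Kt_\sigma$.
\end{enumerate}
\end{lemma}
Part (ii) is a quantitative variant of the large-deviation argument of Aubrun and Nechita \cite{an}; see also \cite{kuperberg}.
\begin{proof}
(i) By \eqref{dom}, $nF_{\ell,s,\beta}(P)\ge\log(M_\sigma t_\sigma^{-s}|t_\sigma|_\ell^\beta)$ for all $s,\beta\ge0$. Apply Lemma \ref{minimax} with $\omega=0$, $f_i=\log|p_i|_\ell$ and $f'_i=-\log p_i$. The constants do not depend on $\ell$ or $\sigma$.

(ii) Let $A$ and $B$ be the negative logarithms of the masses of random words drawn from $P^n$ and $Q^m$, respectively. Then $\mathbb E2^{\theta A}=(\sum_i p_i^{1-\theta})^n$. Applying \eqref{dom} to $H_\alpha$ and $F_{\ell,s,0}$ gives
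\begin{equation}\label{mgf}
\mathbb E2^{\theta B}\le\mathbb E2^{\theta A},\quad
\mathbb E2^{-\theta A}\le\mathbb E2^{-\theta B}\quad(\theta\ge0).
\end{equation}
Define $J_A(v)=\sup_{\theta\ge0}\{\theta v-\log\mathbb E2^{\theta A}\}$, and likewise $J_B$, so that $J_A\le J_B$. We have
\[
\Pr[B\ge v]\le2^{-J_B(v)},\quad \Pr[A\ge v]\ge n^{-O(1)}2^{-J_A(v)}.
\]
The first inequality is Chernoff's bound. The second is trivial if $J_A(v)=\infty$, and otherwise is Lemma \ref{minimax} with $\omega_i=\log p_i$, $f=-\omega$, $f'=0$ and $(c_0,c_1,c_2)=(-J_A(v),v,0)$.

Fix $rH(Q)<\gamma'<\gamma<H(P)$. Hoeffding's lemma gives $\log\mathbb E2^{\theta B}\le\theta\,\mathbb EB+O(n\theta^2)$, so $J_B(\gamma'n)=\Omega(n)$. The function $J_B$ is convex and vanishes at $\mathbb EB$. Hence, for a constant $\kappa>0$, we have $J_B(v)\ge J_B(v-w)+\kappa w$ whenever $w\ge0$ and $v-w\ge\gamma'n$. Taking $w$ to be a large multiple of $\log n$, we get
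\begin{equation}\label{upper}
2\Pr[B\ge v]\le\Pr[A\ge v-w]\qquad(v\ge\gamma n).
\end{equation}
By \eqref{mgf} and $\gamma<H(P)$, the same argument applies to $(-B,-A)$ in place of $(A,B)$. After enlarging $w=O(\log n)$, it gives
\begin{equation}\label{lower}
2\Pr[A<v-w]\le\Pr[B<v]\qquad(v\le\gamma n).
\end{equation}

After the removal, the target mass with $B\ge v$ is therefore at most the source mass with $A\ge v-w$, for every $v$. This follows from \eqref{upper} if $v\ge\gamma n$, and from \eqref{lower} by taking complements otherwise. So the north-west corner rule, with the classes sorted by word mass, uses only pairs with $A\ge B-w$. Any $K\ge2^w$ will do.
\end{proof}

\subsection{Exact rounding}
Let $a=\max_i a_i$. The next lemma is a form of carrying, as in positional notation.

\begin{lemma}\label{carry}
Let $\Gamma$ be a set of types that is connected under adjacency, and let $\tau_0\in\Gamma$. Suppose that $x\in\mathbb R^\Gamma$ and that $\sum_\tau x_\tau\pi_\tau$ is an integer combination of the $\pi_\tau$, $\tau\in\Gamma$. Then there is a $z\in\mathbb Z^\Gamma$ with $\sum_\tau z_\tau\pi_\tau=\sum_\tau x_\tau\pi_\tau$ such that $|z_\tau-x_\tau|\le a$ for $\tau\ne\tau_0$, and
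\[
|z_{\tau_0}-x_{\tau_0}|\,\pi_{\tau_0}\le a\sum_{\tau\in\Gamma}\pi_\tau .
\]
In particular, if $\pi_{\tau_0}$ is largest, all errors are at most $aT$.
\end{lemma}
\begin{proof}
Start with any integer vector $z$ having the required sum. Take a spanning tree of $\Gamma$ rooted at $\tau_0$, and process the other vertices, children before parents. If the parent $\tau'$ of $\tau$ arises by changing a letter $i$ to $j$, then $a_j\pi_\tau=a_i\pi_{\tau'}$. Adding a suitable integer multiple of $(a_j,-a_i)$ to $(z_\tau,z_{\tau'})$ preserves the sum and achieves $|z_\tau-x_\tau|\le a$. The bound at the root follows from $\sum_\tau(z_\tau-x_\tau)\pi_\tau=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
\emph{Step 1: Groups.} Split each target class into groups of sizes $1,1,2,4,\ldots$, truncating the last one. Each group except the first is no larger than its predecessors together. There are $G=n^{O(1)}$ groups in all. Let group $g$ have $M_g$ words, each of mass $t_g$. Call a source type \emph{suitable} for $g$ if
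\[
\pi_\tau\le Kt_g\quad\text{and}\quad N_\tau\ge M_g/(2TK).
\]
By Lemma \ref{local}(i) and \eqref{bezout}, $t_g$ is an integer combination of the word masses of suitable types.

Any two types are joined by a path of adjacent types that stays within distance $O(1)$ of the segment between them. To obtain one, divide the segment into $n$ equal parts, round the division points to types, and join consecutive ones by shortest paths. Now $\log\pi_\tau$ is linear in $\tau$ and $nH(\tau/n)$ is concave. By \eqref{types}, the types suitable for $g$ therefore lie in a connected set $\Gamma_g$ whose members all satisfy
\begin{equation}\label{admissible}
\pi_\tau\le K't_g,\qquad N_\tau\ge M_g/K',
\end{equation}
where $K'=n^{O(1)}$ does not depend on $g$.

\emph{Step 2: A fractional plan.} Let $\eta=1/(2K'TG)$. For every $g$ and every $\tau\in\Gamma_g$, first send mass $\eta M_g\pi_\tau$ from class $\tau$ to group $g$. By \eqref{admissible}, this uses at most half of the mass of each source class and of each group. Transport the remainder between classes by Lemma \ref{local}(ii), and let $y_{\sigma,\tau}$ be the amount sent from $\tau$ to $\sigma$.

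Inside class $\sigma$, fill the groups in their given order, using the source types in increasing order of $y_{\sigma,\tau}$. We claim that only suitable types contribute to a group $g$ in this way. For the first group this holds because $M_g=1$. For a later group, the predecessors have remaining capacity at least $M_gt_g/2$, and they are already full when $\tau$ contributes to $g$. Hence
\[
M_gt_g/2\le Ty_{\sigma,\tau}\le TN_\tau\pi_\tau\le TKN_\tau t_g,
\]
which proves the claim.

Let $g_0$ be the first group of a class with the largest word mass. It consists of one word. Every source type sends a positive remainder to some class, so every source type is suitable for $g_0$.

The source $P^n\times U_u$ has $uN_\tau$ outcomes of type $\tau$, each of mass $\pi_\tau/u$. Divide the mass sent to each group equally among its words, and let $x_{g,\tau}$ be the resulting fractional number of outcomes per word. Then
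\begin{equation}\label{plan}
\sum_\tau x_{g,\tau}\pi_\tau=ut_g,\qquad\sum_gM_gx_{g,\tau}=uN_\tau .
\end{equation}
Moreover, $x_{g,\tau}\ge\eta u$ for $\tau\in\Gamma_g$, and $x_{g,\tau}=0$ otherwise.

\emph{Step 3: Rounding.} Assume $u\ge2aTG/\eta$, a bound polynomial in $n$. For $g\ne g_0$ and $1\le j\le M_g$, apply Lemma \ref{carry} to the vector $jx_g$ on $\Gamma_g$. This is allowed by Step 1 and \eqref{plan}. We obtain an integer vector $z^{(j)}$, within $aT$ of $jx_g$ in every coordinate, with $\sum_\tau z^{(j)}_\tau\pi_\tau=jut_g$. Put $z^{(0)}=0$.

Give the $j$th word of $g$ exactly $z^{(j)}_\tau-z^{(j-1)}_\tau$ outcomes of each type $\tau\in\Gamma_g$. These numbers are at least $\eta u-2aT\ge0$, and the word receives mass exactly $t_g$.

The numbers telescope, so the whole group uses at most $M_gx_{g,\tau}+aT$ outcomes of type $\tau$. By \eqref{plan}, the number of outcomes of type $\tau$ left after all groups $g\ne g_0$ are served is at least $x_{g_0,\tau}-aTG\ge0$. The assignments can thus be made disjoint. Give all remaining outcomes to the single word of $g_0$. Its mass is correct because both distributions sum to one.
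\end{proof}

\subsection{Regular sources}
\begin{lemma}\label{regular}
If $P$ is regular, then $P^h\to U_d$ for some $h$. If $P$ is not regular, then $P^h\to U_u$ holds for no $h$ and no $u\ge2$.
\end{lemma}
\begin{proof}
Let $P$ be regular and $h$ large, and let $\Gamma$ be the set of types of nonconstant words of length $h$. It is connected, since the neighbors of the type of a constant word are mutually adjacent. Also $N_\tau\ge h$ on $\Gamma$. For every prime there are $i\ne j$ such that it does not divide $a_ia_j^{h-1}$. Thus $d^{-h}$, and with it $1/d$, is an integer combination of the $\pi_\tau$, $\tau\in\Gamma$.

Let $\lambda=1-\sum_i p_i^h$ be the mass of the nonconstant words. Apply Lemma \ref{carry} to $x_\tau=N_\tau/(d\lambda)$, with a root $\tau_0$ that maximizes $N_\tau\pi_\tau$. The relative error $|z_\tau-x_\tau|/N_\tau$ is at most $a/h$ away from the root, and at most $a|\Gamma|^2(\max_i p_i)^h/\lambda$ at the root. Hence $z_\tau/N_\tau\to1/d$ uniformly as $h\to\infty$, and eventually $0\le(d-1)z_\tau\le N_\tau$ for all $\tau\in\Gamma$. We can then choose $d-1$ disjoint sets of words of mass $1/d$ each, and the remaining words form the last set.

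If $P$ is not regular, some prime $\ell$ divides all weights but one. Exactly one word of $P^h$ then has weight not divisible by $\ell$, and the same is true of exactly one part of any partition. Two or more parts cannot all have equal mass.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
By (a), $m(n)\le\rho n$, so we may assume $\rho>0$. Take $r$ and $C$ as in (b), $h$ as in Lemma \ref{regular}, and $j=\lceil C\log n\rceil$. For large $n$,
\[
P^n\to P^{n-hj}\times U_{d^j}\to Q^{\lfloor r(n-hj)\rfloor}.
\]
Thus $m(n)\ge rn-O(\log n)$. Let $r$ increase to $\rho$, or take $r=\rho$ if $\rho<H(P)/H(Q)$.
\end{proof}

\section{Computing the rate}
Unless P$=$NP, the first assertion of Theorem \ref{hard} cannot be extended to regular sources, even with a constant gap.

\begin{theorem}\label{fptas}
Given a regular $P$, a rational $Q$ and $\varepsilon\in(0,1)$, one can compute $R(P,Q)$ within a factor $1+\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$.
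\end{theorem}
\begin{proof}
By Theorem \ref{main}(c), it suffices to approximate $1/\rho=\sup_F F(Q)/F(P)$. This is at least $H_0(Q)/H_0(P)\ge1/L$, so sufficiently small additive errors are acceptable as well as relative ones. Let $\delta$ be a small enough inverse polynomial in $L/\varepsilon$, and put $h_i=-\log p_i\in[2^{-L},L]$.

Consider first the R\'enyi entropies. Let $\Lambda(\theta)=\log\sum_i p_i2^{\theta h_i}$. Then $\Lambda'$ and $\Lambda''/\ln2$ are the mean and variance of $h_i$ under a tilted distribution, so $0\le\Lambda''\le L\Lambda'$. Since $H_\alpha(P)=\int_0^1\Lambda'(x(1-\alpha))\,dx$, the function $\ln H_\alpha(P)$ is $L$-Lipschitz in $\alpha$. The same holds for $Q$. For $\alpha>1$ we also have $H_\infty\le H_\alpha\le\frac\alpha{\alpha-1}H_\infty$, where $H_\infty(P)=\min_i h_i$. A grid of spacing $\delta$ on $[0,1/\delta]$ therefore suffices. All entropies involved are at least $2^{-L}$, so they can be evaluated to the required relative precision in polynomial time.

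The primes can be handled without factoring. Factor refinement \cite{bds} finds, in polynomial time, pairwise coprime integers greater than one such that every numerator and denominator in the input is a product of their powers. Fix one of these integers, $b$, and let $v_i\in\mathbb Z$ be its exponent in $p_i$, so that $|v_i|\le L$. After rescaling $\beta$, every prime dividing $b$ gives the same family
\[
F(P)=\log\sum_i2^{sh_i-\beta v_i},
\]
and similarly for $Q$. Primes dividing none of these integers are covered by $\beta=0$.

By regularity, two letters of $P$ have $v_i\le0$, and one of them has $h_i\ge1$. Hence $F(P)\ge\max\{1,s\}$. There are three cases.
\begin{itemize}
\item If $P$ has a negative exponent, then also $F(P)\ge\beta$.
\item If only $Q$ has a negative exponent, taking $s=0$ and $\beta\to\infty$ shows that $\rho=0$, and we stop.
\item If neither has one, then $F(Q)/F(P)\le2L$. Put $W=L+\log(L/\delta)$. For $\beta\ge(1+s)W$, the terms with positive exponents contribute at most $\delta$ to either sum, while the others contribute at least $1$. Restricting to $\beta\le(1+s)W$ thus changes the supremum by $O(L\delta)$.
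\end{itemize}
In the first case, and on the restricted domain in the third, $F(P)/(1+s+\beta)$ is bounded below by an inverse polynomial. By \eqref{gibbs},
\[
\frac{F(P)}{1+s+\beta}=\max_\mu\big\{\lambda_0H(\mu)+\lambda_1\,\mu\cdot h-\lambda_2\,\mu\cdot v\big\},
\]
where $\lambda=(1,s,\beta)/(1+s+\beta)$. This function of $\lambda$ is bounded by $L$ and is $L$-Lipschitz in the $1$-norm, as is its counterpart for $Q$. Their ratio therefore has a polynomial Lipschitz constant on the relevant convex part of the triangle of vectors $\lambda$, and a grid of polynomial size suffices.
\end{proof}

\section{Uniform outputs and other examples}
For $Q=U_2$ we obtain the block version of \textsc{Optimal channel}. Here $m(n)$ is the largest $m$ for which some channel with input distribution $P^n$ and $2^m$ outputs has mutual information exactly $m$.

\begin{corollary}
For regular $P$, the rate $R(P,U_2)$ is the smallest of the three numbers
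\[
H_\infty(P),\quad\inf_{\beta\ge0}\frac{F_{2,0,\beta}(P)}{1+\beta},\quad\inf_{\ell>2,\;\beta\ge0}F_{\ell,0,\beta}(P).
\]
\end{corollary}
\begin{proof}
We have $H_\alpha(U_2)=1$ and $F_{2,s,\beta}(U_2)=1+s+\beta$, while $F_{\ell,s,\beta}(U_2)=1+s$ for odd $\ell$. Since $F_{\ell,s,\beta}(P)\ge sH_\infty(P)+F_{\ell,0,\beta}(P)$, a ratio with $s>0$ is at least the smaller of $H_\infty(P)$ and the corresponding ratio with $s=0$. Now apply Theorem \ref{main}(c).
\end{proof}

The die $P=(1,3,8,8,8)/28$ is regular. Every odd prime divides at most one of its weights, so the third number is at least $2$. The first is $\log(7/2)\approx1.807$, and the second, which is the rate, is \eqref{die}.

For general $Q$, the parameters $s$ and $\beta$ must be used together. Take the regular source $P=(2,2,5,5,5)/19$ and $Q=(3,16)/19$. The R\'enyi ratios are at least $1$ because $Q$ majorizes $P$. The ratios with $\beta=0$ are at least $1$ because of the two weights $2$, and those with $s=0$ are at least $1$ by regularity. Yet taking $\ell=2$, $\beta\to\infty$ and then $s\to\infty$ gives
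\[
R(P,Q)\le\frac{\log(19/5)}{\log(19/3)}<0.73 .
\]

Finally, the auxiliary bits in Theorem \ref{main}(b) cannot be omitted. For an integer $E>8$, let
\[
P=\frac{(1,3E,5E)}{8E+1},\qquad Q=\frac{(E+1,7E)}{8E+1}.
\]
This pair has the form \eqref{instance}, and $7$ is not a nonnegative integer combination of $3$ and $5$. By \eqref{small}, $R(P,Q)\le8/E$. On the other hand, $\rho(P,Q)\ge1$. For the R\'enyi entropies this again follows from majorization. For a prime $\ell$, the term of weight $1$ in $F_{\ell,s,\beta}$ dominates that of weight $E+1$, and one of the terms of weights $3E$ and $5E$ dominates that of weight $7E$. So $O(\log n)$ fair bits raise the rate from at most $8/E$ to at least $1$.

We have not determined the unassisted rate of every irregular source. By Theorem \ref{hard}, no formula for it can be evaluated in polynomial time, even approximately, unless P$=$NP.

\end{document}
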